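# A Short Proof of the Age Decomposition for Forecasting with Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the main theorem of Shisher, Qin, Yang, Yan, and Sun on forecasting from stale features. It writes the minimum training loss as a difference $f_1-f_2$ of two explicit non-decreasing age functions, where $f_2=O(\epsilon^2)$ if the data form an $\epsilon$-Markov chain. We prove the decomposition and the error bound, for any number of features, from one telescoping sum and one averaged tangent-plane inequality. The constant is explicit and cannot be reduced in general. One clause of the printed theorem is false: $f_1$ and $f_2$ can both decrease in the second age. We give a counterexample and restore monotonicity in all ages by maximizing the same sums over lattice paths. The companion results on dynamic age and testing loss follow in a few lines.

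## I. Introduction

A forecaster that collects features from several remote sensors usually holds data of unequal freshness. The staleness of each feature is measured by its *age of information (AoI)* [1]. Shisher *et al.* [2] expressed the minimum training loss as a function of the age vector, and showed that it is nearly monotonic when the data are nearly Markovian. Such age functions have since served as objectives for scheduling multimodal and correlated sources [3], [4].

The main result of [2], Theorem 1, combines a telescoping identity with an $\epsilon$-data processing inequality, which is quoted there without proof. Proofs of the inequality were later supplied in [5, Lemma 2] and [6, Lemma 2] by local information geometry, a method based on expansions for nearby distributions. Our claim of simplicity is relative to that method: we never need the conditional distributions to be close, and we track no asymptotic remainders. This paper makes three contributions.

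- We give a short, self-contained proof of the decomposition and of the bound $f_2=O(\epsilon^2)$, for the same functions and with no added hypothesis. The only analytic step is an inequality valid on the whole probability simplex, whose linear term disappears on averaging. The entire proof is in Appendices A and B.
- We show that the printed claim of monotonicity in $\delta_2$ is false, so that clause cannot be proved as stated. We prove it for corrected functions $F_1,F_2$, which satisfy the same identity and error bound. They equal $f_1,f_2$ whenever the monotonicity argument of [2] is valid.
- We recover Theorems 2 and 3 of [2] with explicit constants. The original proofs of their ordering statements rely on the false clause.

The tools are classical. The telescoping identity is that of [2]. Bounding a Jensen gap by the supremum of a normalized Taylor remainder appears in Liao and Berg [7], and the argument that such a supremum is finite appears in Gao *et al.* [8]. The expression of a Jensen gap as a mean Bregman divergence can be found in [9]. Maximizing over monotone paths is the idea behind Arzelà's decomposition of functions of bounded variation [10]. The Cauchy–Schwarz estimate for the testing loss is standard; see, e.g., [11].

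## II. System Model

A receiver predicts a target $Y_t$ from $m$ feature streams $X_{1,t},\ldots,X_{m,t}$. The joint process is stationary. As with the empirical distributions of [2], all alphabets are finite. For an age vector $\delta\in\{0,1,2,\ldots\}^m$, the available features are
$$W_\delta=(X_{1,t-\delta_1},\ldots,X_{m,t-\delta_m}).$$
Age vectors are compared coordinatewise. We write $|\delta|=\delta_1+\cdots+\delta_m$, and $e_l$ denotes the $l$-th unit vector.

Under dynamic AoI, the age vector $\Delta$ of a training sample is random, finitely supported, and independent of the target and feature processes.

## III. Information Theoretic Measures of Learning Performance

### A. Minimum Training Loss

A loss function $L(y,a)$ defines the generalized entropy [12], [13]
$$H(p)=\inf_a\sum_y p(y)L(y,a).$$
As an infimum of linear functions, $H$ is concave and upper semicontinuous. Following [2], we take it to be bounded. We call $H$ *twice differentiable* if it is so at every strictly positive distribution, with derivatives taken within the simplex.

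The generalized conditional entropy and conditional mutual information are
$$H_L(Y|X)=\mathbb E[H(P_{Y|X})],\qquad I_L(Y;Z|X)=H_L(Y|X)-H_L(Y|X,Z).$$
We have $I_L\ge0$, because a predictor may ignore $Z$. Put
$$h(\delta)=H_L(Y_t|W_\delta),\qquad J(u,v)=I_L(Y_t;W_v|W_u).$$
Thus $h(\delta)$ is the minimum training loss at age $\delta$. The quantity $J(u,v)$ is the gain from seeing the features of age $v$ in addition to those of age $u$. Under dynamic AoI, with the age supplied to the predictor, the minimum training loss is
$$H_L(Y_t|W_\Delta,\Delta)=\mathbb E[h(\Delta)].$$

### B. Testing Loss

Let $P$ be the training distribution of $(Y_t,W_\Delta,\Delta)$. Let $\tilde P$ be the testing distribution, with age component $\tilde\Delta$. As in [2], the trained predictor uses an action $a_{x,\delta}$ attaining $H(P_{Y_t|W_\delta=x})$. With $\ell(y,x,\delta)=L(y,a_{x,\delta})$, the testing loss is $T=\mathbb E_{\tilde P}[\ell]$. We also write $\sigma^2=\operatorname{Var}_P(\ell)$.

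## IV. Effect of Feature Age on Forecasting Performance

This section states the results, first for constant ages and then for random ages.

### A. Training Loss under Constant AoI

Let $D_{\chi^2}(p\|q)=\sum_y(p(y)-q(y))^2/q(y)$.

**Definition 1 ($\epsilon$-Markov chain [2]).** Suppose that $P_{Y|X}$ is strictly positive. We write $Y\overset{\epsilon}{\leftrightarrow}X\overset{\epsilon}{\leftrightarrow}Z$ if
$$I_{\chi^2}(Y;Z|X):=\mathbb E\big[D_{\chi^2}(P_{Y|X,Z}\|P_{Y|X})\big]\le\epsilon^2 .$$

The expectation equals $D_{\chi^2}(P_{Y,X,Z}\|P_{Y|X}P_{Z|X}P_X)$, the form used in [2]. We condition only on values of positive probability, and we do not need the further assumptions of [2] that $P_X$ and $P_{Z|X}$ are strictly positive.

For a strictly positive $q$, define the gap between $H$ and its tangent plane, and the normalized size of that gap:
$$R(p,q)=H(q)+\nabla H(q)\cdot(p-q)-H(p),\qquad \kappa(q)=\sup_{p\ne q}\frac{R(p,q)}{D_{\chi^2}(p\|q)}. \tag{1}$$
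Both are non-negative by concavity.

**Lemma 1.** *If $H$ is twice differentiable, then $\kappa(q)<\infty$ for every strictly positive $q$. If also $Y\overset{\epsilon}{\leftrightarrow}X\overset{\epsilon}{\leftrightarrow}Z$, then*
$$I_L(Y;Z|X)\le\epsilon^2\max_x\kappa(P_{Y|X=x}).$$

*Proof.* Given in Appendix B. ∎

A *path to $\delta$* is a sequence $\gamma=(u_0,\ldots,u_{|\delta|})$ from $0$ to $\delta$ in which each step adds a unit vector. Define
$$f_1^\gamma=h(0)+\sum_{k=0}^{|\delta|-1}J(u_{k+1},u_k),\qquad f_2^\gamma=\sum_{k=0}^{|\delta|-1}J(u_k,u_{k+1}). \tag{2}$$
The *corner path* raises coordinate $m$ first, then coordinate $m-1$, and so on. For $i=1,2$, let $f_i(\delta)$ be the value of $f_i^\gamma$ on the corner path, and let
$$F_i(\delta)=\max_{\gamma\text{ a path to }\delta}f_i^\gamma .$$
For $m=2$, the functions $f_1,f_2$ are exactly those of [2, Theorem 1]:
$$f_1(\delta_1,\delta_2)=h(0,0)+\sum_{k=0}^{\delta_1-1}J\big((k+1,\delta_2),(k,\delta_2)\big)+\sum_{k=0}^{\delta_2-1}J\big((0,k+1),(0,k)\big),$$
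$$f_2(\delta_1,\delta_2)=\sum_{k=0}^{\delta_1-1}J\big((k,\delta_2),(k+1,\delta_2)\big)+\sum_{k=0}^{\delta_2-1}J\big((0,k),(0,k+1)\big).$$

The *reference distributions* for $\delta$ are the finitely many laws $P_{Y_t|W_u=x}$ with $u\le\delta$ and $u\neq\delta$. Let $C_\delta$ be the largest value of $\kappa$ on them, with $C_0=0$.

**Theorem 1.** *For any stationary process of targets and $m\geq1$ features, the following hold.*

*(a) The minimum training loss depends only on $\delta$, and*
$$h(\delta)=f_1(\delta)-f_2(\delta)=F_1(\delta)-F_2(\delta). \tag{3}$$
*The functions $F_1,F_2$ are non-decreasing in every coordinate. The functions $f_1,f_2$ are non-decreasing in $\delta_1$.*

*(b) Suppose that $H$ is twice differentiable and $Y_t\overset{\epsilon}{\leftrightarrow}W_u\overset{\epsilon}{\leftrightarrow}W_v$ for all $u\le v$. Then $C_\delta<\infty$ and*
$$0\le f_2(\delta)\le F_2(\delta)\le|\delta|\,C_\delta\,\epsilon^2 . \tag{4}$$
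*In particular, $h(\delta)=f_1(\delta)+O(\epsilon^2)$ and $h(\delta)=F_1(\delta)+O(\epsilon^2)$.*

*Proof.* Given in Appendix A. ∎

Theorem 1 contains every assertion of [2, Theorem 1] except the monotonicity of $f_1,f_2$ in $\delta_2$, which is refuted in Section V-A. The conclusions drawn in [2] survive through $F_1,F_2$. The loss is a difference of two functions that are non-decreasing in all ages, and the subtracted one is $O(\epsilon^2)$.

The bound (4) holds for every $\epsilon$. Its constant depends only on $\delta$, the loss, and the reference distributions. The factor $|\delta|$ is also implicit in [2], where $|\delta|$ terms of order $\epsilon^2$ are added. Sections V-B and V-C determine when the constant is uniform in the reference distributions.

### B. Training Loss under Dynamic AoI

**Definition 2 (Stochastic ordering).** A set $U$ of age vectors is *upper* if $u\in U$ and $v\ge u$ imply $v\in U$. We write $\Delta_c\le_{st}\Delta_d$ if $\Pr(\Delta_c\in U)\le\Pr(\Delta_d\in U)$ for every upper set $U$.

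**Theorem 2.** *Under the hypotheses of Theorem 1(b), $\Delta_c\le_{st}\Delta_d$ implies*
$$\mathbb E[h(\Delta_c)]\le\mathbb E[h(\Delta_d)]+\epsilon^2\,\mathbb E[C_{\Delta_d}].$$

*Proof.* Given in Appendix C. ∎

Thus stochastically fresher features can raise the training loss by at most $O(\epsilon^2)$. No factor $|\delta|$ appears in this bound.

### C. Testing Loss under Dynamic AoI

**Theorem 3.** *(a) If $D_{\chi^2}(\tilde P\|P)\le\beta^2$, then $|T-\mathbb E[h(\Delta)]|\le\sigma\beta$.*

*(b) Assume the hypotheses of Theorem 1(b). Suppose that two experiments $c$ and $d$ on this process both satisfy the condition in (a), and that $\tilde\Delta_c\le_{st}\tilde\Delta_d$. Then*
$$T_c\le T_d+\epsilon^2\,\mathbb E[C_{\tilde\Delta_d}]+(\sigma_c+\sigma_d)\beta .$$

*Proof.* Given in Appendix D. ∎

These are the $O(\beta)$ and $O(\max\{\epsilon^2,\beta\})$ estimates of [2, Theorem 3].

## V. Case Studies

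We examine the failure of the printed monotonicity clause, the constant for common losses, and the sharpness of that constant.

### A. Failure of Monotonicity in the Second Age

Let all of $X_{1,t},X_{2,t},N_t$, $t\in\mathbb Z$, be independent random signs. The features are uniform, and $\mathbb E[N_t]=\epsilon\in(0,1)$. Use the quadratic loss, and set
$$Y_t=X_{1,t-1}\,X_{2,t}\,N_t .$$
Given a collection of features containing both $X_{1,t-1}$ and $X_{2,t}$, the target has conditional mean $\pm\epsilon$, and the minimum loss is $1-\epsilon^2$. Given any other collection, the target is uniform, and the minimum loss is $1$. Each $I_{\chi^2}(Y_t;W_v|W_u)$ equals $0$ or $\epsilon^2$, so even the hypotheses of Theorem 1(b) hold.

On the corner path to $(2,0)$, the first step contributes $\epsilon^2$ to $f_2$ and the second contributes $0$. The corner path to $(2,1)$ is $(0,0),(0,1),(1,1),(2,1)$, and none of its steps involves both $X_{1,t-1}$ and $X_{2,t}$. Since $h(2,0)=h(2,1)=1$, we obtain
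$$f_2(2,0)=\epsilon^2>0=f_2(2,1),\qquad f_1(2,0)=1+\epsilon^2>1=f_1(2,1).$$
Both functions therefore decrease in $\delta_2$.

The gap in [2, Appendix A] is the step that rewrites $f_1$ as a sum along the opposite corner path. Here that path to $(2,1)$ gives $1+\epsilon^2$ instead of $1$.

Suppose that, for some process, the rewriting is valid for all $\delta$. Using whichever corner path ends in direction $l$, we get
$$f_1(\delta+e_l)-f_1(\delta)=J(\delta+e_l,\delta),\qquad l=1,2.$$
Every $f_1^\gamma$ then telescopes to $f_1(\delta)$. Hence $F_1=f_1$, and $F_2=f_2$ by (3). For such a process, Theorem 1 gives the printed statement in full.

### B. Constants for Common Loss Functions

In each case below, $\kappa$ is bounded uniformly. The estimate $O(\epsilon^2)$ therefore holds even if the reference distributions vary with $\epsilon$.

1. *Logarithmic loss.* Here $R(p,q)=D_{\rm KL}(p\|q)\le D_{\chi^2}(p\|q)$, by $\ln s\le s-1$. Thus $\kappa\le1$.
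2. *Quadratic loss.* Here $R(p,q)=(\mathbb E_pY-\mathbb E_qY)^2\le\operatorname{Var}_q(Y)\,D_{\chi^2}(p\|q)$, by Cauchy–Schwarz. Thus $\kappa\le(y_{\max}-y_{\min})^2/4$.
3. *Bounded Hessian.* If the Hessian of $H$ has operator norm at most $M$ on the simplex, Taylor's theorem gives $\kappa\le M/2$.
4. *Continuous Hessian in the interior.* Then $\kappa$ is bounded on each compact set of strictly positive distributions, because both estimates in Appendix B are uniform on such a set.

### C. Sharpness of the Constant

Fix a strictly positive $q$ and a number $\kappa'<\kappa(q)$. Choose $p\neq q$ with $R(p,q)>\kappa'D_{\chi^2}(p\|q)$. By upper semicontinuity of $H$, we may move $p$ slightly toward $q$ and so assume that it is strictly positive.

For small $\eta>0$, let $X_{1,t}$ be i.i.d. Bernoulli$(\eta)$ and let $X_{2,t}$ be constant. Given the features, draw the targets independently. The law of $Y_t$ is $p$ if $X_{1,t-1}=1$, and $q-\frac{\eta}{1-\eta}(p-q)$ otherwise. Then $P_{Y_t|W_0}=q$, so $C_{(1,0)}=\kappa(q)$.

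For $u\le v$, the quantity $I_{\chi^2}(Y_t;W_v|W_u)$ vanishes unless $u_1=0$ and $v_1=1$. In that case it equals
$$\epsilon^2:=\frac{\eta}{1-\eta}\,D_{\chi^2}(p\|q).$$
By the equalities in (6) below and $R\ge0$, for all small $\eta$ we have
$$f_2(1,0)\ge\eta R(p,q)>\kappa'\epsilon^2 .$$

The constant in (4) is therefore optimal at $\delta=(1,0)$, even as $\epsilon\to0$. Consequently, $f_2(\delta)=O(\epsilon^2)$ holds for each $\delta$, uniformly over processes with reference distributions in a set $K$, if and only if $\sup_{q\in K}\kappa(q)<\infty$.

In this example the conditional law $p$ stays a fixed distance from $q$ while $\epsilon\to0$. An expansion valid only near $q$ would not cover it.

## VI. Conclusion

We have derived the age decomposition of the minimum training loss, and its quadratic error bound, from a telescoping sum and an averaged tangent-plane inequality. Summing along one fixed path does not ensure monotonicity in every age, whereas maximizing over paths does. With this correction, the conclusions of [2] on training and testing loss hold with explicit constants.

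## Appendix A: Proof of Theorem 1

*Part (a).* By stationarity, $h$ and $J$ do not depend on $t$. Both $h(u)-J(u,v)$ and $h(v)-J(v,u)$ equal $H_L(Y_t|W_u,W_v)$, so
$$h(v)-h(u)=J(v,u)-J(u,v). \tag{5}$$
Summing (5) along any path $\gamma$ to $\delta$ gives $f_1^\gamma=h(\delta)+f_2^\gamma$. Taking the corner path, or the maximum over all paths, gives (3).

Since $J\ge0$, appending a step to a path cannot decrease either sum in (2). Appending $e_l$ to a maximizing path shows that $F_i(\delta+e_l)\ge F_i(\delta)$. Appending $e_1$ to a corner path produces a corner path, so $f_i(\delta+e_1)\ge f_i(\delta)$.

*Part (b).* By Lemma 1, $C_\delta$ is finite, and each of the $|\delta|$ terms of any $f_2^\gamma$ lies in $[0,C_\delta\epsilon^2]$. This gives (4). ∎

## Appendix B: Proof of Lemma 1

Fix a strictly positive $q$. The ratio $R(p,q)/\|p-q\|_2^2$ is bounded near $q$ by Taylor's theorem. It is bounded away from $q$ because $H$ is bounded. Since $q(y)\le1$, we have $\|p-q\|_2^2\le D_{\chi^2}(p\|q)$. Hence $\kappa(q)<\infty$.

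Now take the random distributions $p=P_{Y|X,Z}$ and $q=P_{Y|X}$. Because $\mathbb E[p\,|X]=q$, the linear term in (1) has mean zero. Therefore
$$I_L(Y;Z|X)=\mathbb E[H(q)-H(p)]=\mathbb E[R(p,q)]\le\mathbb E\big[\kappa(q)D_{\chi^2}(p\|q)\big]\le\epsilon^2\max_x\kappa(P_{Y|X=x}). \tag{6}$$
∎

*Remark.* In [6], $\epsilon$-Markov chains are defined with $D_{\rm KL}$ in place of $D_{\chi^2}$. The same proof applies after making this replacement in (1), since Pinsker's inequality gives $\|p-q\|_2^2\le2D_{\rm KL}(p\|q)$.

## Appendix C: Proof of Theorem 2

Let $G(\delta)=\max_{u\le\delta}h(u)$, which is non-decreasing. For $u\le\delta$, equation (5) and Lemma 1 give $h(u)-h(\delta)\le J(u,\delta)\le C_\delta\epsilon^2$. Hence
$$h(\delta)\le G(\delta)\le h(\delta)+C_\delta\epsilon^2 .$$
Each set $\{G>s\}$ is upper, and $\mathbb E[G(\Delta)]=G(0)+\int_{G(0)}^\infty\Pr(G(\Delta)>s)\,ds$. It follows that
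$$\mathbb E[h(\Delta_c)]\le\mathbb E[G(\Delta_c)]\le\mathbb E[G(\Delta_d)]\le\mathbb E[h(\Delta_d)]+\epsilon^2\,\mathbb E[C_{\Delta_d}].$$
∎

## Appendix D: Proof of Theorem 3

Finiteness of $D_{\chi^2}(\tilde P\|P)$ means that $\tilde P$ vanishes outside the support of $P$. For any function $g$ on that support, Cauchy–Schwarz gives
$$\big|\mathbb E_{\tilde P}[g]-\mathbb E_P[g]\big|=\Big|\mathbb E_P\Big[\Big(\frac{\tilde P}{P}-1\Big)\big(g-\mathbb E_P[g]\big)\Big]\Big|\le\beta\sqrt{\operatorname{Var}_P(g)}. \tag{7}$$

*Part (a).* Take $g=\ell$ in (7), and use $\mathbb E_P[\ell\,|\Delta]=h(\Delta)$.

*Part (b).* Take $g(y,x,\delta)=\ell(y,x,\delta)-h(\delta)$. Under $P$ this is $\ell-\mathbb E_P[\ell\,|\Delta]$, which has mean zero and variance at most $\sigma^2$. By (7),
$$\big|T_j-\mathbb E[h(\tilde\Delta_j)]\big|\le\sigma_j\beta,\qquad j=c,d.$$
The inequality of Theorem 2 involves only the laws of the two age vectors, so it applies to $\tilde\Delta_c\le_{st}\tilde\Delta_d$. Combining it with these two estimates gives the claim. ∎
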